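# EFFICIENT ESTIMATION FOR STRATIFIED SAMPLES WITH NONRESPONSE AND ARBITRARILY MANY IMPUTATION CELLS

Claude

*Autonomous unpublished manuscript*

Suppose that a survey variable $Y$ is missing at random given a categorical variable $Z$, the law of $Z$ given $Y$ is parametric, and the law of $Y$ is unrestricted. Fang, Hong and Shao (2009) proved asymptotic normality of a pseudo empirical likelihood estimator for fixed numbers of cells and strata. We allow any number of cells. The relevant quantity is an effective number $D$, which can stay bounded even when almost all cells are empty in the sample. We assume noninformative sampling, response probabilities bounded away from zero, a bounded target, and a smooth identifiable model of fixed dimension with bounded scores. We construct estimators with mean absolute error of order $n^{-1/2}+D/n$. With a slowly growing number of correction steps, they are asymptotically normal and semiparametrically efficient whenever $D=o(\sqrt n)$ and the stratum sample sizes diverge. Both the rate and the threshold are sharp in the minimax sense. The pseudo empirical likelihood estimator, by contrast, can be inconsistent with $D$ bounded.

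## 1. Introduction

Adjustment for item nonresponse usually relies on imputation cells. Let $Y$ be a survey variable, $\delta$ its response indicator, and $Z\in\{z_1,\ldots,z_s\}$ a variable observed on all $n$ sampled units. The missing at random (MAR) assumption says that $\delta$ and $Y$ are independent given $Z$. It is most credible when $Z$ is a fine classification, but then many cells have few respondents or none.

Fang, Hong and Shao (2009), hereafter FHS, link the cells through a parametric model for $P(Z=z\mid Y)$ and leave the distribution of $Y$ unspecified. Their Theorem 1 gives asymptotic normality of a maximum pseudo empirical likelihood estimator (MPELE) of the model parameter, the population mean and the cell means. It leaves two questions open.

1. The numbers of cells and strata are fixed, so every cell eventually has many respondents. What can be achieved when the cells remain small? The MPELE uses the observed response rate of each cell, and Section 5 shows that it can then be inconsistent.
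2. The MPELE may lose efficiency. With many cells, when can the information bound be attained?

The same model arises in two-phase studies, with $Z$ as the outcome and $Y$ as a missing covariate. Its information bound goes back to Robins, Rotnitzky and Zhao (1994) and Robins, Hsieh and Newey (1995). Breslow, McNeney and Wellner (2003) proved efficiency of maximum likelihood for a fixed number of sampling classes. Zhang and Rockette (2005), Song, Zhou and Kosorok (2009) and Tao, Zeng and Lin (2017) cover more general outcomes, including continuous ones. Yang and Kim (2017) treat survey samples, and Nam et al. (2026) treat ordinal outcomes. These are limit theorems for a fixed conditional model. They are the natural counterpart of our case of bounded $D$.

Without a model for $Z$ given $Y$, Zeng, Balakrishnan, Han and Kennedy (2024) show that the usual cell estimator has root mean squared error at most of order $n^{-1/2}+s/n$. They also prove a minimax lower bound of order $n^{-1/2}+s/(n\log n)$ for $s=O(n\log n)$. Uniform consistency is therefore impossible in that setting once $s$ reaches order $n\log n$.

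We show that, under the FHS model, the number of cells can be replaced by the effective number $D$ defined in (2). Our main result is a finite-sample expansion around the efficient influence function. Its constants do not depend on the numbers of cells or strata, and it requires no smoothness in $y$ or $z$. It gives efficiency throughout the range $D=o(\sqrt n)$, and no estimator is uniformly efficient over a larger range.

The price is a different estimator and stronger regularity conditions. FHS use integrable envelopes, whereas we use uniform bounds, which may grow slowly with $n$, and more derivatives when the parameter is multidimensional. The design must be noninformative. The estimator also uses known bounds on the regularity constants and the response probabilities.

The construction borrows several ideas. Inverting the information operator by successive approximation appears in Robins, Rotnitzky and Zhao (1994), and Berrett (2024) uses a related iteration. Sample splitting follows Schick (1986). The last step is a calibration [Deville and Särndal (1992)] of the augmented minimax type studied by Hirshberg and Wager (2021). Our contribution is to combine these steps so that the second-order error is $O(D/n)$, although the response probabilities of individual cells need not be estimable.

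Section 2 gives the estimator and the main theorem, and Section 3 shows sharpness. Section 4 allows cells that never respond. Section 5 contains examples and the comparison with the MPELE. The regularity conditions and proofs are in the Appendix.

## 2. Corrected empirical likelihood

The population has $H$ strata with shares $W_h=N_h/N$. The units in stratum $h$ are independent copies of $(Y,Z,\delta)$, with

$$Y\sim F_h,\qquad P_h(Z=z\mid Y=y)=f_h(y,z,\beta),\qquad P_h(\delta=1\mid Y,Z)=\phi_h(Z). \tag{1}$$

The functions $f_h$ are known, while $F_h$, $\phi_h$ and $\beta\in\Theta\subset\mathbb R^p$ are unknown. Strata are independent. We observe $(\delta,\delta Y,Z)$ on $n_h$ distinct units of stratum $h$, selected independently of their values. Selection probabilities may be unequal. Put $n=\sum_hn_h$. The dimension $p$ is fixed, but the rest of the model may change with $n$.

From now on, $y$ and $z$ both carry the stratum label. Write $f_b(y,z)=f_h(y,z,b)$ if both labels are $h$, and $f_b(y,z)=0$ if they differ. Let $f=f_\beta$ and

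$$F=\sum_h\frac{n_h}{n}F_h,\qquad Q(dy,z)=f(y,z)F(dy),\qquad \pi(z)=\int f(y,z)\,dF(y).$$

Let $P$ be the corresponding law of $(Y,Z,\delta)$. We write $QG$ for $\int G\,dQ$, and likewise for other measures. The symbol $\|\cdot\|$ is the norm of $L^2(Q)$, $|\cdot|$ is the Euclidean norm, and $\partial$ denotes differentiation in $b$.

Fix known numbers $\kappa(z)\in(0,1]$ with $f_b(y,z)\le\kappa(z)$ for all $y$ and all $b\in\Theta$. The *effective number of cells* is

$$D=\sum_z\min\{\kappa(z),\,n\pi(z)\}. \tag{2}$$

We have $H\le D\le\min\{Hs,\,n,\,\sum_z\kappa(z)\}$. For the smallest choice of $\kappa$, the last sum is the normalizing sum of Shtarkov (1987). It can be computed from the model alone and can be bounded uniformly in $s$.

We estimate

$$\theta=\int\gamma(y,\beta)\,dF(y) \tag{3}$$

for a known function $\gamma$. This covers the superpopulation versions of the three targets of FHS.

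- A coordinate of $\beta$ corresponds to $\gamma(y,b)=b_i$.
- The mean corresponds to $\gamma=(nW_h/n_h)y$.
- The mean $\mu_j$ of category $z_j$ is a ratio $\theta_1/\theta_2$, with $\gamma_2=(nW_h/n_h)f_h(y,z_j,b)/\max_{h'}\kappa(h',z_j)$ and $\gamma_1=y\gamma_2$.

For bounded $Y$, a finite population mean over $N'$ units differs from its superpopulation version by $O_p(N'^{-1/2})$. This is negligible when $n/N'\to0$.

**The information bound.** Let $S_b=\partial f_b/f_b$, with $0/0=0$. Put

$$S=S_\beta,\qquad J=Q[SS^\top],\qquad \Gamma=F[\partial\gamma(\cdot,\beta)],\qquad g=\gamma(\cdot,\beta)+\Gamma^\top J^{-1}S.$$

Let $\bar g$ be $g$ centered within each stratum. For a function $G(y,z)$, define

$$TG=E(G\mid Z),\qquad AG=\delta G+(1-\delta)TG.$$

The orthogonal projection onto $\mathcal T=\{a(y)+b^\top S: a\in L^2(F),\ b\in\mathbb R^p\}$ is $\Pi G=E(G\mid Y)+S^\top J^{-1}Q[SG]$. Define $\mathcal RG=\Pi\{(1-\phi)(G-TG)\}$. For $t,t'\in\mathcal T$,

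$$Q[t\,\mathcal Rt']=Q[(1-\phi)\operatorname{Cov}(t,t'\mid Z)],\qquad P[At\,At']=Q[t(I-\mathcal R)t']. \tag{4}$$

If $\phi\ge\varepsilon$, then $\mathcal R$ is self-adjoint on $\mathcal T$ with spectrum in $[0,1-\varepsilon]$. It annihilates the stratum indicators. Hence

$$t^*=\sum_{l\ge0}\mathcal R^l\bar g,\qquad \psi=At^*,\qquad \sigma^2=P\psi^2 \tag{5}$$

are well defined, $\psi$ has mean zero in every stratum, and $\|\bar g\|^2\le\sigma^2\le\|\bar g\|^2/\varepsilon$.

Consider a submodel with complete-data score $t\in\mathcal T$, centered within strata. Its Fisher information is $nP(At)^2$, and the derivative of $\theta$ along it is $Q[\bar gt]=P[\psi At]$. Scores for $\phi$ are orthogonal to every $At$. Thus $\sigma^2/n$ is the largest Cramér–Rao bound over submodels, that is, the semiparametric information bound.

**The estimator.** The regularity conditions involve known constants $\varepsilon\in(0,1)$ and $M\ge1$. They require that $\phi\ge\varepsilon$ and that $\beta$ be identifiable with curvature at least $1/M$. They also bound by $M$ the likelihood ratios, the relative derivatives of $f_b$, and $\gamma$ with two derivatives.

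Choose an integer $k\ge1$ and put $K=2k+6$. Split every stratum equally among folds $0,\ldots,K-1$, without looking at the data. If $K$ does not divide $n_h$, first discard fewer than $K$ units from that stratum and rescale $\gamma$ so that $\theta$ is unchanged. Let $m=n/K$, and let $P_r$ be the average over fold $r$. Ties below are broken by a fixed measurable rule.

1. *Pilot fit.* Give each respondent in fold 1 a weight $\omega_i\in[1,1/\varepsilon]$, and put $\pi_{b,\omega}(z)=P_1[\delta\omega f_b(Y,z)]+\kappa(z)/m$. Over these weights and $b\in\Theta$, maximize
$$\ell(b,\omega)=P_1[\delta\{\log\omega-\omega+\log f_b(Y,Z)\}]+P_2[(1-\delta)\log\pi_{b,\omega}(Z)]. \tag{6}$$
This is a split-sample empirical likelihood with masses $\omega_i/m$, and it is concave in $\omega$. Denote the maximizer by $(\hat\beta,\tilde\omega)$, and put $\hat f=f_{\hat\beta}$, $\hat S=S_{\hat\beta}$ and $\tilde\pi=\pi_{\hat\beta,\tilde\omega}$. Let $\hat\rho(y)$ be $1-P_3[(1-\delta)\hat f(y,Z)/\tilde\pi(Z)]$ truncated to $[\varepsilon,1]$. Let $\hat\Gamma=P_1[\delta\tilde\omega\,\partial\gamma(Y,\hat\beta)]$. Let $\hat J$ be $P_1[\delta\tilde\omega\sum_z(\hat f\hat S\hat S^\top)(Y,z)]$, with eigenvalues below $1/M$ raised to $1/M$.

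2. *Successive corrections.* For $r\ge4$, define $\hat F_ra=P_r[\delta a(Y)/\hat\rho(Y)]$ and
$$\hat\pi_r(z)=\hat F_r\hat f(\cdot,z)+\frac{\kappa(z)}m,\qquad L_r=\frac{\hat f}{\hat\pi_r},\qquad T_rG(z)=\hat F_r[(L_rG)(\cdot,z)]. \tag{7}$$
Put $C_r(G,G')=T_r(GG')-T_rG\,T_rG'$. Start from $G_0=\gamma(\cdot,\hat\beta)+\hat\Gamma^\top\hat J^{-1}\hat S$. For $l=0,\ldots,k-1$ and $r=2l+4$, set
$$\begin{aligned}U_l(y)&=P_{r+1}[(1-\delta)L_r(y,Z)\{G_l(y,Z)-T_rG_l(Z)\}],\\ q_l&=P_{r+1}[(1-\delta)C_r(G_l,\hat S)(Z)],\\ G_{l+1}&=[U_l]+q_l^\top\hat J^{-1}\hat S.\end{aligned} \tag{8}$$
Here $[U_l]$ is $U_l$ truncated to $[-3B_l,3B_l]$, where $B_l=(5M^3)^{l+1}/\varepsilon$. By induction, $|G_l|\le B_l$. Put
$$\hat\psi=\sum_{l<k}\{\delta G_l+(1-\delta)T_{2l+4}G_l\}.$$

3. *Calibration.* Let $u=2k+4$ and $u'=2k+5$. Choose weights $c_i\in[1,1/\varepsilon]$ on fold 0 to minimize the convex quadratic
$$\begin{aligned}\mathcal B(c)^2={}&\int\big(P_0[(1-\delta c)L_u(y,Z)\{G_k(y,Z)-T_uG_k(Z)\}]\big)^2\,d\hat F_u(y)\\&+\big|P_0[(1-\delta c)C_u(G_k,\hat S)(Z)]\big|^2.\end{aligned} \tag{9}$$

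The estimator $\hat\theta_k$ is the average of

$$P_0\hat\psi+P_0[\delta cG_k+(1-\delta c)T_{u'}G_k] \tag{10}$$

over the $K$ cyclic relabelings of the folds. Each unit belongs to fold 0 exactly once and so receives one value $\hat\psi_{hi}$. Let $\hat\sigma^2$ be the within-stratum sum of squares of these values, divided by $n$.

**THEOREM 1.** *Assume model (1), noninformative sampling, and regularity conditions (i)–(iv) in the Appendix. Suppose that $2k+6$ divides every $n_h$. Then, for any $s$ and $H$,*

$$E\Big|\hat\theta_k-\theta-\frac1n\sum_{h,i}\psi_{hi}\Big|\le\frac{4\sqrt{2k+6}}{\varepsilon^2}(1-\varepsilon)^k\frac{\sigma}{\sqrt n}+(CM)^{Ck}\frac Dn, \tag{11}$$

*where $C$ depends only on $p$ and $\varepsilon$. In particular, $E|\hat\theta_1-\theta|\le C'(n^{-1/2}+D/n)$, where $C'$ depends only on $p$, $\varepsilon$ and $M$.*

**COROLLARY 1.** *Consider a sequence of models satisfying the conditions of Theorem 1, apart from divisibility, with $p$ and $\varepsilon$ fixed. Suppose that $D=o(\sqrt n)$ and that*

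$$k\to\infty,\qquad k=o(\min_hn_h),\qquad k\log(2M)=o\{\log(\sqrt n/D)\}.$$

*If $\sigma$ is bounded away from zero, then*

$$\sqrt n(\hat\theta_k-\theta)/\sigma\to_dN(0,1)\qquad\text{and}\qquad\hat\sigma/\sigma\to_p1. \tag{12}$$

*For fixed $M$, the plug-in estimator of a ratio $\theta_1/\theta_2$ of two such parameters is also asymptotically normal with the efficient variance, provided that $\theta_2$ and the efficient variance constant are bounded away from zero.*

For fixed $M$, a suitable $k$ exists whenever $D=o(\sqrt n)$ and $\min_hn_h\to\infty$. No separate condition is placed on $s$ or on the smallest cell probability. The constants in (11) have not been optimized.

## 3. Sharpness

Fix $\varepsilon\in(0,1)$ and $M\ge4$. Let $\mathcal P_n(D_0)$ be the class of models satisfying (i)–(iv) with

$$H=p=1,\qquad 0\le Y\le1,\qquad\operatorname{Var}(Y)\ge1/25,\qquad\gamma=y,\qquad D\le D_0.$$

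The number of cells is unrestricted. Estimators may depend on the family $\{f_b\}$ and on $\kappa$.

**THEOREM 2.** *Let $3\le D_0\le n$.*

*(a) For all large $n$, up to constants depending only on $\varepsilon$ and $M$,*

$$\inf_{\hat\theta}\sup_{\mathcal P_n(D_0)}E|\hat\theta-\theta|\asymp n^{-1/2}+D_0/n.$$

*(b) There are estimators with $\sqrt n(\hat\theta-\theta)/\sigma\to_dN(0,1)$ uniformly over $\mathcal P_n(D_0)$ if and only if $D_0=o(\sqrt n)$.*

This is a worst-case statement. Particular models with larger $D$ may still admit efficient estimators.

## 4. Cells that never respond

FHS and Theorem 1 both require a positive response probability in every cell. When $D$ grows slowly, this can be weakened. Let $\rho_b(y)=\sum_z\phi(z)f_b(y,z)$, so that $\rho=\rho_\beta$ is the response probability given $Y=y$. Write KL for Kullback–Leibler divergence and consider the following conditions.

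(i′) $\rho_b(y)\ge\varepsilon$ for all $y$ and all $b\in\Theta$.

(iii′) $\int\rho\,\mathrm{KL}(\phi f/\rho,\ \phi f_b/\rho_b)\,dF\ge|b-\beta|^2/M$ for all $b\in\Theta$.

The second condition says that, for the given $\phi$, the respondents' law of $Z$ given $Y$ identifies $\beta$. Both conditions allow $\phi(z)=0$ in many cells.

**THEOREM 3.** *Assume model (1), noninformative sampling, and conditions (i′), (ii), (iii′) and (iv), with $p$, $\varepsilon$ and $M$ fixed. There are $\eta,\eta'>0$, depending only on these constants, with the following property. Suppose that $D\le n^\eta$, that $\min_hn_h/\log n\to\infty$, and that $\sigma$ is bounded away from zero. Take $k=\lceil\eta'\log n\rceil$ and omit the second term of (10). Then (12) holds, with $\sigma$ still given by (5).*

We do not claim that the exponent $\eta$ is sharp.

## 5. Examples

Let $\Psi$ be the logistic distribution function, and let $-\infty=\alpha_0<\alpha_1<\cdots<\alpha_s=\infty$ be known cutpoints. Throughout, $\phi\ge\varepsilon$ and $nW_h/n_h$ is bounded.

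**Proportional odds.** The simulations of FHS use a model of the form

$$P(Z\le j\mid Y=y)=\Psi(\alpha_j+\beta y). \tag{13}$$

Suppose that $|Y|\le1$, that $\int y^2dF$ is bounded away from zero, that $\Theta$ is fixed, and that some cutpoint stays bounded. We have $f_b(y,j)=\int_{\alpha_{j-1}}^{\alpha_j}\Psi'(x+by)\,dx$. Moreover,

$$|\Psi''|\le\Psi',\qquad|\Psi'''|\le\Psi',\qquad\Psi'(x+t)\le e^{|t|}\Psi'(x).$$

These inequalities give (ii) with $M$ independent of $s$. Pinsker's inequality at the bounded cutpoint gives (iii).

With $b_0=\max_\Theta|b|$, take $\kappa(z_j)=\min[1,e^{b_0}\{\Psi(\alpha_j)-\Psi(\alpha_{j-1})\}]$. Then $D\le e^{b_0}H$ for every $s$, and each cell mean has denominator $\theta_2\ge e^{-2b_0}$. Corollary 1 therefore allows any $s$ when $H=o(\sqrt n)$ and $\min_hn_h\to\infty$. A cell mean is estimated at rate $n^{-1/2}$ even if, with probability tending to one, that cell contains no sampled unit.

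**PROPOSITION 1.** *In (13), let $H=1$, use equal survey weights, and fix $\Theta$, $\beta\ne0$ and a nondegenerate $F$ on $[0,1]$. Let $s$ be even and $\Psi(\alpha_j)=j/s$. Let $\phi(j)=\varepsilon$ for $j\le s/2$ and $\phi(j)=1$ otherwise. Give the undefined nonresponse rates of empty cells any fixed common value in $[0,1)$. If $s/n\to\infty$, then the MPELE of the mean is inconsistent, although $D\le e^{b_0}$.*

**Unbounded $Y$.** Since $\Psi'\le1/4$, one may instead take $\kappa(z_j)=\min\{1,(\alpha_j-\alpha_{j-1})/4\}$. This gives $D\le H\{2+(\alpha_{s-1}-\alpha_1)/4\}$ with no bound on $Y$. Suppose that this is at most $n^{1/2-\eta}$ for some $\eta>0$, and that $H$ and the nondegenerate laws $F_h$ are fixed.

Condition on $|Y|\le y_n$, where $y_n$ is a large multiple of $\sqrt{\log n}$ for normal tails, or of $\log n$ for gamma tails. This changes the law of the sample by $o(1)$ in total variation and the mean by $o(n^{-1/2})$. The truncated model has $M=O\{y_n^2\exp(y_n\operatorname{diam}\Theta)\}$. Thus $\log M=o(\log n)$ for normal tails. The same holds for gamma tails if $\Theta$ shrinks to $\beta$, a localization like that in the theorem of FHS. In both cases, Corollary 1 shows that the studentized estimator of the mean is asymptotically standard normal.

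**A strongly predictive auxiliary variable.** Let $0\le Y\le1$, let $\Theta$ and $H$ be fixed, and let $P(Z\le j\mid Y=y)=\Psi(\alpha_j-a_ny-\beta)$ with $a_n\to\infty$ known. Let the finite cutpoints run from $0$ to $a_n$ with gaps at most one. The conditions again hold with fixed $M$, and $D\le H(2+a_n/4)$. Corollary 1 therefore allows $a_n=o(\sqrt n)$, however fine the cells.

## APPENDIX

**REGULARITY CONDITIONS FOR THEOREM 1.**

(i) $\phi(z)\ge\varepsilon$ for all $z$.

(ii) $\Theta$ is a product of compact intervals, has diameter at most $M$, and contains $\beta$ in its interior. For all $(y,z)$, the function $b\mapsto f_b(y,z)$ is $p+1$ times continuously differentiable. For $b,b'\in\Theta$ and $1\le j\le p+1$, we have $f_b\le Mf_{b'}$ and $|\partial^jf_b|\le Mf_b$.

(iii) $\int\mathrm{KL}\{f(y,\cdot),f_b(y,\cdot)\}\,dF(y)\ge|b-\beta|^2/M$ for all $b\in\Theta$.

(iv) $\gamma$ is twice continuously differentiable in $b$, and $|\partial^j\gamma|\le M$ for $j=0,1,2$.

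**Notation.** In the lemmas and the proof of Theorem 1, the symbols $\lesssim$ and $O(\cdot)$ hide a factor $(CM)^C$, where $C$ depends only on $p$ and $\varepsilon$. This factor never depends on $k$. Cells with $\pi(z)=0$ play no role and are ignored. Put

$$\lambda(z)=\min\Big\{1,\frac{\kappa(z)}{m\pi(z)}\Big\},\qquad\Delta=\sum_z\pi(z)\lambda(z).$$

Then $1/m\le\Delta\le KD/n$. Each fold consists of independent units with average law $P$. Hence $EP_rX=PX$ and $\operatorname{Var}(P_rX)\le PX^2/m$, which we use without further comment.

By (ii), with $d=b-\beta$,

$$f_b/f=1+d^\top S+O(|d|^2),\qquad f/f_b=1-d^\top S_b+O(|d|^2),\qquad S_b-S=O(|d|). \tag{14}$$

Letting $b\to\beta$ in (iii) shows that the eigenvalues of $J$ are at least $2/M$.

**LEMMA A.1.** *Fix $b\in\Theta$ and a function $w(y)\in[1,1/\varepsilon]$. Define $\hat\pi_r$ and $T_r$ by (7), with $(b,w)$ in place of $(\hat\beta,1/\hat\rho)$. Put*

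$$e=w\rho f_b/f,\qquad\bar\pi=\pi\,Te,\qquad\bar TG=T(eG)/Te,$$

*and $N_G(z)=P_r[\delta wf_b(Y,z)\{G(Y,z)-\bar TG(z)\}]$. The following bounds hold at every $z$.*

*(a) $E(\bar\pi/\hat\pi_r-1)^2\lesssim\lambda$, $\ E\{\kappa/(m\hat\pi_r)\}\lesssim\lambda$, and $E\{(\hat\pi_r-\bar\pi)^2/\hat\pi_r\}\lesssim\kappa/m$.*

*(b) $E|T_rG-\bar TG|\lesssim\{\lambda\,T(G^2)\}^{1/2}$ for bounded $G$.*

*(c) If $|G|\le1$, then $E(T_rG-\bar TG)^2\lesssim\lambda$ and $E|T_rG-\bar TG-I_{\{\lambda<1\}}N_G/\bar\pi|\lesssim\lambda$.*

PROOF. Note that $\varepsilon/M\le e\le M/\varepsilon$. The variable $X=mP_r[\delta wf_b(Y,z)]/\kappa$ is a sum of independent variables in $[0,1/\varepsilon]$. Its mean $\mu=m\bar\pi/\kappa$ satisfies $(1+\mu)^{-1}\lesssim\lambda$, and $\hat\pi_r=\kappa(X+1)/m$.

Chernoff's bound gives $\Pr(X<\mu/2)\le\exp(-\varepsilon\mu/8)$. Together with the fourth-moment formula for independent sums, this yields

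$$E(X+1)^{-4}\lesssim(1+\mu)^{-4},\qquad E(X+1-\mu)^4\lesssim(1+\mu)^2.$$

Part (a) follows by Cauchy–Schwarz.

Next, $\tilde N=mN_G/\kappa$ has mean zero and $E\tilde N^2\le\mu\bar T(G^2)/\varepsilon$. If $|G|\le1$, then also $E\tilde N^4\lesssim(1+\mu)^2$. Since

$$T_rG-\bar TG=\frac{\tilde N-\bar TG}{X+1},$$

Cauchy–Schwarz gives (b) and the first bound in (c). The second bound in (c) is trivial if $\lambda=1$. If $\lambda<1$, then $1/\mu\lesssim\lambda$, and the bound follows from (a) and

$$T_rG-\bar TG-\frac{N_G}{\bar\pi}=\frac{\tilde N}{\mu}\Big(\frac{\bar\pi}{\hat\pi_r}-1\Big)-\frac{\bar TG}{X+1}.\qquad\square$$

**LEMMA A.2.** *Fix $b\in\Theta$, a finite measure $F'$, and functions $\pi'(z)\ge\kappa(z)/m$ and $|V(y,z)|\le1$. Put*

$$U(y)=P_r[(1-\delta)(f_bV)(y,Z)/\pi'(Z)],\qquad U^\circ(y)=\sum_z(1-\phi(z))(f_bV)(y,z).$$

*Then $EF'(U-U^\circ)^2\lesssim\sum_zF'[f(\cdot,z)]\{\lambda+(\pi/\pi'-1)^2\}$.*

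PROOF. By Jensen's inequality, the squared bias at $y$ is at most $\sum_zf_b(\pi/\pi'-1)^2$. The variance is at most $\sum_zf_b\,\kappa\pi/(m\pi'^2)$. If $\lambda=1$, then $\kappa\pi/(m\pi'^2)\le1$. Otherwise this factor equals $\lambda(\pi/\pi')^2\le2\lambda+2(\pi/\pi'-1)^2$. Now use $f_b\le Mf$ and integrate. $\square$

**LEMMA A.3.** *Let*

$$\Lambda=\Delta+|\hat\beta-\beta|^2+\|\hat\rho-\rho\|^2+|\hat J-J|^2+|\hat\Gamma-\Gamma|^2.$$

*Then $\Lambda\lesssim1$ and $E\Lambda\lesssim\Delta$.*

PROOF. The first claim is immediate. We prove the second in four steps.

**Step 1.** *Curvature.* Let $\nu$ be a probability measure and let $|\chi|\le\log M$. Then

$$\log\nu[\exp\chi]-\nu\chi=\int_0^1(1-t)\operatorname{Var}_{\nu_t}(\chi)\,dt,$$

where the tilted measure $\nu_t$ has density in $[M^{-2},M^2]$ with respect to $\nu$. Take $\chi=\log(f_b/f)$. The choice $\nu=f(y,\cdot)$ gives the divergence in (iii), and the choice $\nu=\phi f/\rho\ge\varepsilon f$ gives the divergence in (iii′). The latter is therefore at least $\varepsilon M^{-4}$ times the former. With $\ell_b^c=\delta\log\{(f_b/\rho_b)/(f/\rho)\}$, we obtain

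$$|b-\beta|^2\lesssim-P\ell^c_b. \tag{15}$$

**Step 2.** *A deterministic inequality.* Put $\omega^0=1/\rho(Y)$, $\pi^0=\pi_{\beta,\omega^0}$ and $\|a\|_*^2=P_1[\delta a^2]$. Define

$$\zeta_b(y)=P_2[(1-\delta)f_b(y,Z)/\pi^0(Z)]-\{1-\rho_b(y)\}.$$

The inequality $\log t\le t-1$ gives

$$P_2[(1-\delta)\log(\pi_{b,\omega}/\pi^0)]\le P_1[\delta\{\omega(1-\rho_b+\zeta_b)-\omega^0(1-\rho+\zeta_\beta)\}].$$

Writing $x=\omega\rho_b(Y)\in[\varepsilon,1/\varepsilon]$, we get

$$\ell(b,\omega)-\ell(\beta,\omega^0)\le P_1\ell_b^c-P_1[\delta(x-1-\log x)]+P_1[\delta\{\omega(\zeta_b-\zeta_\beta)+(\omega-\omega^0)\zeta_\beta\}].$$

Here $x-1-\log x\ge\varepsilon(x-1)^2/2$ and $\|\omega-\omega^0\|_*\lesssim\|x-1\|_*+|b-\beta|$. Let

$$\Xi=\|\zeta_\beta\|_*+\sup_b\|\partial\zeta_b\|_*+\sup_b|(P_1-P)\partial\ell_b^c|.$$

At the maximizer, the likelihood difference is nonnegative. So (15) gives

$$|b-\beta|^2+\|x-1\|_*^2\lesssim\Xi\,(|b-\beta|+\|x-1\|_*)$$

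there. Hence

$$|\hat\beta-\beta|+\|\tilde\omega-\omega^0\|_*\lesssim\Xi. \tag{16}$$

**Step 3.** *The bound $E\Xi^2\lesssim\Delta$.* Let $F^0a=P_1[\delta\omega^0a]$, so that $\|a\|_*^2\le F^0a^2$. Fix $b$ and a multi-index $\alpha$ of order at most $p+1$. Apply Lemma A.2 conditionally on fold 1, with $V=\partial^\alpha f_b/(Mf_b)$. This gives

$$E\|\partial^\alpha\zeta_b\|_*^2\lesssim\Delta+\sum_zE\{F^0[f(\cdot,z)](\pi/\pi^0-1)^2\}.$$

If $\lambda(z)=1$, then $\pi\le\pi^0$, and the summand is at most $\pi=\pi\lambda$. If $\lambda(z)<1$, the summand is at most $E\{(\pi-\pi^0)^2/\pi^0\}\lesssim\kappa/m=\pi\lambda$, by Lemma A.1(a) with $e=1$. Thus $E\|\partial^\alpha\zeta_b\|_*^2\lesssim\Delta$. Also $E|(P_1-P)\partial^\alpha\ell_b^c|^2\lesssim1/m$, because these derivatives are bounded.

For a smooth function $\xi$ on $\Theta$ with values in a normed space, the fundamental theorem of calculus in each coordinate gives

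$$\sup_\Theta|\xi|\lesssim\sum_{\alpha\in\{0,1\}^p}\frac1{\operatorname{vol}\Theta}\int_\Theta|\partial^\alpha\xi|.$$

Apply this to the two suprema in $\Xi$, square, and take expectations.

**Step 4.** *The remaining estimates.* Put $\tilde e=\tilde\omega\rho\hat f/f$. Then $\tilde\pi-\pi^0=F^0[(\tilde e-1)f]$ and $\tilde\pi/\pi^0\in[\varepsilon/M,M/\varepsilon]$. Therefore

$$(\pi^0/\tilde\pi-1)^2\lesssim\min\{1,\ F^0[(\tilde e-1)^2f]/\pi^0\}.$$

Write $\pi/\tilde\pi-1=(\pi/\pi^0-1)+(\pi/\pi^0)(\pi^0/\tilde\pi-1)$. Where $\pi\le2\pi^0$, use the second bound in the minimum. Elsewhere, use the first bound and $\pi/\pi^0\le2(\pi/\pi^0-1)$. With (16), this gives

$$\|\pi/\tilde\pi-1\|^2\lesssim\|\pi/\pi^0-1\|^2+\Xi^2.$$

The right side has expectation $\lesssim\Delta$ by Lemma A.1(a) and Step 3. Lemma A.2 on fold 3, with $F'=F$ and $V=1$, now gives $E\|\hat\rho-\rho\|^2\lesssim\Delta$. Here we used $\rho_{\hat\beta}-\rho=O(|\hat\beta-\beta|)$ and the fact that truncation reduces the error.

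Finally, replacing $(\hat\beta,\tilde\omega)$ by $(\beta,\omega^0)$ changes $\hat\Gamma$ and the unadjusted $\hat J$ by $O(\Xi)$. The resulting averages are unbiased with variance $O(1/m)$. The eigenvalue adjustment is a projection onto a convex set containing $J$, so it cannot increase the error. $\square$

In the next two lemmas, expectations are conditional on folds 1–3. The symbol $O_1(x)$ denotes a variable whose conditional expected absolute value is $\lesssim x$. Put $d=\hat\beta-\beta$, and use the notation of Lemma A.1 with $(b,w)=(\hat\beta,1/\hat\rho)$. Then $\|e-1\|^2\lesssim\Lambda$, and

$$\bar\pi/\pi-1=T(e-1),\qquad\bar TG-TG=T\{(e-1)(G-TG)\}/Te. \tag{17}$$

Combining (17) with Lemma A.1, for $r\ge4$ and $|G|\le1$,

$$E\|\pi/\hat\pi_r-1\|^2+E\|T_rG-TG\|^2\lesssim\Lambda. \tag{18}$$

Also, (14) and $\sum_z\hat f\hat S=0$ give $Q\hat S=-Jd+O(|d|^2)$. Hence

$$Q[\hat J^{-1}\hat S]=-d+O(\Lambda). \tag{19}$$

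**LEMMA A.4.** *Fix $G$ with $|G|\le B$. Let $G^+$ result from one update (8), with truncation at $\pm3B$. Then*

$$E\|G^+-\mathcal RG\|^2\lesssim B^2\Lambda,\qquad QG^+=Q[(1-\phi)(TG-T_rG)]+O_1(B\Lambda).$$

PROOF. By homogeneity, take $B=1$. Write $U$ and $\hat q$ for the quantities in (8), and put

$$U^\circ=\sum_z(1-\phi)\hat f\,(G-T_rG),\qquad C_G=T\{S(G-TG)\},\qquad q=Q[(1-\phi)C_G].$$

Lemma A.2 and (18) give $E\|U-U^\circ\|^2\lesssim\Lambda$. By (14) and (18), the expected squared distance from $U^\circ$ to $\sum_z(1-\phi)f\,(G-TG)$ is $\lesssim\Lambda$. The latter function lies in $[-2,2]$, so truncating $U$ can only reduce the distance to it. Applying (18) to $G$, $\hat S$ and $G\hat S$ gives $E|\hat q-q|^2\lesssim\Lambda$. This proves the first claim.

For the second claim, $|U^\circ|\le2$ implies $|U-[U]|\le(U-U^\circ)^2$. Truncation therefore changes $FU$ by $O_1(\Lambda)$. Moreover,

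$$FU=P_{r+1}[(1-\delta)(\pi/\hat\pi_r)\,\xi],\qquad\xi=T\{(\hat f/f)(G-T_rG)\}.$$

By (14), $\xi=\xi_0+O(|d|^2+|d|\,|T_rG-TG|)$, where

$$\xi_0=TG-T_rG+d^\top C_G,\qquad E\|\xi_0\|^2\lesssim\Lambda.$$

By (18) and Cauchy–Schwarz, replacing $(\pi/\hat\pi_r)\xi$ by $\xi_0$ costs $O_1(\Lambda)$. Replacing $P_{r+1}$ by $P$ then costs $O_1\{(\Lambda/m)^{1/2}\}=O_1(\Lambda)$. Thus

$$FU=Q[(1-\phi)(TG-T_rG)]+d^\top q+O_1(\Lambda).$$

By (19), $Q[\hat q^\top\hat J^{-1}\hat S]=-d^\top q+O_1(\Lambda)$. Adding these two expressions proves the claim. $\square$

**LEMMA A.5.** *Fix $G$ with $|G|\le B$, and let $c$ minimize (9) with $G$ in place of $G_k$. Then*

$$E\big|P_0[\delta cG+(1-\delta c)T_{u'}G]-QG\big|\le3\varepsilon^{-2}m^{-1/2}\|G\|+O(B\Lambda).$$

PROOF. Take $B=1$ and put $v=1-\delta c$, so that $|v|\le1/\varepsilon$. The weights depend only on fold $u$ and on the pairs $(Z_i,\delta_i)$ in fold 0. The error is $R_1+R_2+R_3+R_4$, where

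$$\begin{aligned}R_1&=P_0[\delta c(G-TG)],&R_2&=(P_0-P)TG,\\R_3&=P_0[v(T_{u'}G-\bar TG)],&R_4&=P_0[v(\bar TG-TG)].\end{aligned}$$

**Step 1.** By MAR, $R_1$ is a centered sum of independent terms, given fold $u$ and those pairs. Hence $E|R_1|\le\varepsilon^{-1}m^{-1/2}\|G\|$. Also $E|R_2|\le m^{-1/2}\|G\|$.

**Step 2.** Put $X(y,z)=I_{\{\lambda<1\}}\hat f\,(G-\bar TG)/\bar\pi$ and $\xi(y)=P_0[vX(y,Z)]$. Lemma A.1(c) gives

$$R_3=P_{u'}[\delta\xi(Y)/\hat\rho(Y)]+O_1(\Delta).$$

The function $\xi$ does not depend on fold $u'$. Given the other folds, the leading term has mean zero and variance at most $F\xi^2/(m\varepsilon^2)$. Since $|\xi(y)|\le\varepsilon^{-1}P_0|X(y,Z)|$,

$$\varepsilon^2EF\xi^2\le F\Big(\sum_z\pi|X|\Big)^2+\frac1mF\sum_z\pi X^2.$$

The last term is $\lesssim\sum_{\lambda<1}\kappa/m\le\Delta$. By Jensen's inequality and (17), the first term is at most

$$\|(\hat f/f)(G-\bar TG)/Te\|^2\le\{\|G\|+O(\Lambda^{1/2})\}^2.$$

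Therefore $E|R_3|\le\varepsilon^{-2}m^{-1/2}\|G\|+O(\Lambda)$.

**Step 3.** Let $\bar C(G,x)=\bar T(Gx)-\bar TG\,\bar Tx$. Direct calculation gives

$$\bar TG-TG=(Te)\,\bar C(G,1-1/e).$$

Put $a=1-\hat\rho/\rho$ and $t=a+d^\top\hat S$. Then $\|t\|^2\lesssim\Lambda$, and (14) gives $1-1/e=t+O(|a||d|+|d|^2)$. Consequently,

$$Q|\bar TG-TG-\bar C(G,t)|\lesssim\Lambda.$$

Apply Lemma A.1(b) to $Gt$, $t$ and $G$. At each $z$,

$$\begin{aligned}E|C_u(G,t)-\bar C(G,t)|&\le E|(T_u-\bar T)(Gt)|+E|(T_u-\bar T)t|+|\bar Tt|\,E|(T_u-\bar T)G|\\&\lesssim\{\lambda\,T(t^2)\}^{1/2}.\end{aligned}$$

The $\pi$-average of this bound is at most $\Delta^{1/2}\|t\|\lesssim\Lambda$. Since $v$ is bounded and folds 0 and $u$ are independent,

$$R_4=P_0[vC_u(G,t)]+O_1(\Lambda).$$

**Step 4.** We have $C_u(G,a)=\hat F_u[aL_u(G-T_uG)]$. Cauchy–Schwarz therefore gives

$$|P_0[vC_u(G,t)]|\le(\hat F_ua^2+|d|^2)^{1/2}\,\mathcal B(c),$$

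and $E\hat F_ua^2\lesssim\Lambda$. The weights $c_i^*=1/\phi(Z_i)$ are feasible by (i), and $E(1-\delta c^*\mid Z)=0$. Using $\hat F_uL_u^2\le\kappa/\hat\pi_u$ and Lemma A.1(a), we obtain

$$E\mathcal B(c)^2\le E\mathcal B(c^*)^2\lesssim\sum_z\pi\,E\frac{\kappa}{m\hat\pi_u}+\frac1m\lesssim\Delta.$$

Thus $E|R_4|\lesssim\Lambda$. Adding the four bounds completes the proof. $\square$

**PROOF OF THEOREM 1.** Consider one labeling of the folds, and condition on folds 1–3. Condition (iv) and (19) give

$$\|G_0-g\|\lesssim\Lambda^{1/2},\qquad QG_0=\theta+(\Gamma-\hat\Gamma)^\top d+O(\Lambda)=\theta+O(\Lambda).$$

The function $G_l$ depends only on folds $1,\ldots,2l+3$. So Lemma A.4 applies conditionally at each update, and Lemma A.5 applies to $G_k$. Since $\mathcal R$ has norm at most one on $L^2(Q)$, induction gives

$$(E\|G_l-\mathcal R^lg\|^2)^{1/2}\lesssim(l+1)B_k\Lambda^{1/2},\qquad l\le k. \tag{20}$$

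Put $t_k=\sum_{l<k}\mathcal R^lg$. By (18), (20) and $P(AG)^2\le\|G\|^2$,

$$\{EP(\hat\psi-At_k)^2\}^{1/2}\lesssim k^2B_k\Lambda^{1/2}. \tag{21}$$

The difference between (10) and $\theta$ equals

$$(P_0-P)\hat\psi+\{P\hat\psi+QG_k-\theta\}+\{P_0[\delta cG_k+(1-\delta c)T_{u'}G_k]-QG_k\}. \tag{22}$$

By (21), the first term is $(P_0-P)At_k+O_1(k^2B_k\Lambda)$. The stratum proportions in fold 0 are fixed, so $(P_0-P)At_k=P_0A\bar t_k$, where $\bar t_k=\sum_{l<k}\mathcal R^l\bar g$. Furthermore,

$$E|P_0A\bar t_k-P_0\psi|\le m^{-1/2}\|\bar t_k-t^*\|\le\varepsilon^{-1}(1-\varepsilon)^k\sigma m^{-1/2}.$$

For the second term, Lemma A.4 gives

$$P[\delta G_l+(1-\delta)T_{2l+4}G_l]=QG_l-QG_{l+1}+O_1(B_k\Lambda).$$

Summing over $l<k$ shows that the second term is $O_1(kB_k\Lambda)$.

For the third term, note that $\|\mathcal R^kg\|=\|\mathcal R^k\bar g\|\le(1-\varepsilon)^k\sigma$. By Lemma A.5 and (20), its expected absolute value is at most

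$$3\varepsilon^{-2}(1-\varepsilon)^k\sigma m^{-1/2}+O(kB_k\Lambda).$$

Now take expectations over folds 1–3, using $E\Lambda\lesssim KD/n$ from Lemma A.3. Average over the $K$ labelings, which turns $P_0\psi$ into $n^{-1}\sum_{h,i}\psi_{hi}$. This proves (11). The last assertion follows from $\sigma\lesssim1$. $\square$

**PROOF OF COROLLARY 1.** Discarding units changes each $n_h$ by a factor $1+o(1)$, uniformly in $h$. It therefore changes the information in every submodel, and hence $\sigma^2/n$, by such a factor. It does not increase $D$, and the conditions persist with $2M$ in place of $M$. So we may assume divisibility.

For every fixed $C$, we have $(CM)^{Ck}=(\sqrt n/D)^{o(1)}$. Thus the right side of (11) is $o(\sigma/\sqrt n)$. Since $\sup|\mathcal RG|\lesssim\sup|G|$, the variables $A\bar t_k$ are bounded by $n^{o(1)}$. They are independent and centered, and

$$P(A\bar t_k-\psi)^2\le\varepsilon^{-2}(1-\varepsilon)^{2k}\sigma^2.$$

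The Lindeberg theorem gives the normal limit.

Centering within strata is an orthogonal projection in $\mathbb R^n$. So (21) shows that replacing $\hat\psi$ by $At_k$, or equivalently by $A\bar t_k$, changes $\hat\sigma$ by $o_p(1)$. The average of $(A\bar t_k)^2$ has mean $\sigma^2\{1+o(1)\}$ and variance at most $n^{-1+o(1)}$. The correction for the sample stratum means has expectation at most $n^{o(1)}H/n\to0$, because $H\le D$. Hence $\hat\sigma/\sigma\to_p1$.

For a ratio, apply (11) to $\theta_1$ and $\theta_2$ and use the delta method. The resulting influence function is (5) for the bounded function $\{\gamma_1-(\theta_1/\theta_2)\gamma_2\}/\theta_2$. It is efficient for the ratio, and the preceding Lindeberg argument applies to it. $\square$

**PROOF OF THEOREM 2.** Theorem 1 gives the upper bound in (a). Sufficiency in (b) follows by applying Corollary 1 along arbitrary sequences in the class, with $k$ depending only on $n$ and $D_0$.

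For the converses, we use a random-sign construction in the spirit of Robins and Ritov (1997). Put $L=n^4$ and $\tau=(D_0-2)/n\ge D_0/(3n)$. A unit has label $j=0$ with probability $1-\tau$. Otherwise its label is uniform on $\{1,\ldots,L\}$. Let

$$Y=j/(4L)+V/2,\qquad Z=(j,V'),$$

where $V\in\{0,1\}$ and $V'$ is an independent Bernoulli$(\beta)$ variable. Take $\Theta=[1/4,3/4]$, $\beta=1/2$ and $\kappa=1$. The label is a function of $Y$, conditions (ii)–(iv) hold with $M=4$, and $D\le2+n\tau=D_0$.

Put $\bar\phi=(1+\varepsilon)/2$ and $a=(1-\varepsilon)/(8\bar\phi)\le1/4$. At label 0, take $\phi=\bar\phi$ and $P(V=1\mid j=0)=1/2$. At labels $j\ge1$, consider the models

$$\begin{aligned}P^0&:\quad\phi=\bar\phi,&P(V=1\mid j)&=1/2+a,\\P^x&:\quad\phi=\bar\phi+x_j(1-\varepsilon)/2,&P(V=1\mid j)&=1/2+x_j/4,\end{aligned}$$

where $x\in\{-1,1\}^L$. All of them have $\operatorname{Var}(Y)\ge3/64$, so all lie in $\mathcal P_n(D_0)$. Their means satisfy $\theta^0-\theta^x=\tau(a/2-\bar x/8)$, where $\bar x$ is the average sign.

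Let the signs be independent and uniform. Averaging over $x_j$ gives

$$P(\delta=1\mid j)=\bar\phi,\qquad P(\delta=1,V=1\mid j)=\bar\phi/2+(1-\varepsilon)/8,$$

exactly as under $P^0$. So, given labels with no repeated positive value, the observed sample has the same law under the mixture as under $P^0$. The total variation distance between the two sample laws is therefore at most $n^2/L=n^{-2}$.

Since $E|\bar x|\le n^{-2}$, the risk under $P^0$ and the average risk under $P^x$ sum to at least

$$(a\tau/2)(1-n^{-2})-\tau/(8n^2).$$

This gives the lower bound of order $D_0/n$. For the bound of order $n^{-1/2}$, take $\tau=0$ and compare $P(V=1)=1/2\pm n^{-1/2}/4$. The two sample laws have bounded Kullback–Leibler divergence, so the usual two-point inequality applies. This proves (a).

Finally, suppose that $D_0/\sqrt n$ is bounded away from zero along a subsequence and that the uniform normal limit holds. Then $P^x(\hat\theta\le\theta^x)\to1/2$ uniformly in $x$. With probability tending to one over $x$, we have $\theta^x\le\theta^0-a\tau/4$. The total variation bound then gives

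$$\liminf P^0(\hat\theta\le\theta^0-a\tau/4)\ge1/2.$$

This contradicts the normal limit under $P^0$, because $\sigma^2\le1/\varepsilon$ and $\tau\sqrt n$ is bounded away from zero. $\square$

**PROOF OF THEOREM 3.** Lemmas A.1–A.4 use (i) and (iii) only through $\rho_b\ge\varepsilon$, inequality (15), and the lower bound on $J$. The first two are now assumed.

Let $E^*$ denote expectation under $\phi f/\rho$ at fixed $y$, and put $J^*=F[\rho\operatorname{Var}^*(S)]$. Letting $b\to\beta$ in (iii′) gives $J\succeq Q[\phi SS^\top]\succeq J^*\succeq(2/M)I$. So those four lemmas remain valid. Moreover, for $t=a+b^\top S\in\mathcal T$, identity (4) gives

$$Q[t(I-\mathcal R)t]\ge Q[\phi t^2]=F[\rho(a+b^\top E^*S)^2]+b^\top J^*b\ge c_0\|t\|^2,$$

where $c_0\in(0,1)$ depends only on $p$, $\varepsilon$ and $M$. Hence the series (5) converges geometrically, with ratio $1-c_0$.

With the calibration term omitted, the third term of (22) becomes $-QG_k$. By Lemma A.4, with $r=2k+2$,

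$$QG_k=Q[(1-\phi)(T-T_r)G_{k-1}]+O_1(B_k\Lambda).$$

Lemma A.1(b) and (17) give $EQ|(T-T_r)G|\lesssim\Lambda^{1/2}\|G\|$ for every fixed bounded $G$. Use (20) for $G_{k-1}$, and treat the first two terms of (22) as before. For $k\ge2$, this yields

$$\sqrt n\,E\Big|\hat\theta_k-\theta-\frac1n\sum_{h,i}\psi_{hi}\Big|\le C_1(1-c_0)^k\sigma\sqrt{kD}+C_1^kD/\sqrt n,$$

where $C_1>1$ depends only on $p$, $\varepsilon$ and $M$. Enlarge $C_1$ so that also $\sup|\bar t_k|\le C_1^k$ and, unconditionally, $EP(\hat\psi-At_k)^2\le C_1^kD/n$.

Choose $\eta'$ so that $C_1^k=O(n^{1/8})$. Then choose $\eta<1/4$ so small that $(1-c_0)^k\sqrt{kn^\eta}\to0$. The displayed remainder is then $o(\sigma)$. The Lindeberg and variance arguments in the proof of Corollary 1 apply with the bound $O(n^{1/8})$ in place of $n^{o(1)}$. $\square$

**PROOF OF PROPOSITION 1.** By equations (3), (5) and (6) of FHS, the MPELE is a weighted mean of the respondents. Its weights are proportional to

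$$\Big\{1-\sum_j\hat u_jf_{\tilde\beta}(Y_i,j)\Big\}^{-1},$$

where $\hat u_j$ is the sample nonresponse rate of cell $j$ and $\tilde\beta\in\Theta$ is their estimate of $\beta$. Let $u_0<1$ be the value assigned to empty cells. At most $n$ cells are occupied, and $f_b\le e^{b_0}/s$. So the sum equals $u_0+O(n/s)$, uniformly in $i$ and $\tilde\beta$.

The MPELE therefore has the same limit as the unweighted respondent mean, namely $F[Y\rho]/F\rho$. Here $\rho(y)=1-(1-\varepsilon)\Psi(\beta y)$ is strictly monotone, so this limit differs from $EY$. $\square$
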